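# On the Limits of Approximation for Location and Mill Pricing on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilevel location and pricing problems with $n$ locations and $m$ customers on a line, where the transportation cost is a nondecreasing function (tariff) of distance. Uniform and discriminatory pricing are then polynomially solvable, and mill pricing with the linear tariff has an FPTAS. For every $\varepsilon\in(0,1)$ we construct one subadditive tariff, with all slopes in $[1-\varepsilon,1]$, for which the mill pricing problem is Poly-APX-complete. Allowing the tariff to depend on the instance and assuming P≠NP, we also find the exact exponent of $m$ in the best approximation ratio. For rational $\gamma\in[0,1/2]$ and integer data not exceeding $m^2 2^{m^\gamma}$, it equals $(1+\gamma)/3$. For unrestricted data it equals $1/2$, and the ratio $\sqrt{2m}$ is attainable for every cost matrix.

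**Keywords:** *bilevel problem, location on a line, mill pricing, transportation tariff, inapproximability, Poly-APX-completeness*

## INTRODUCTION

A producer who chooses locations and prices together must anticipate where the customers will buy. Panin and Plyasunov [13] studied this bilevel model under discriminatory, uniform, and mill pricing; see [14] for later multilevel versions. They proved that the best single facility gives an $n$-approximation. They also proved that all three problems are Poly-APX-complete, even under the triangle inequality. Combined with [15], their reduction excludes the ratios $n^{1-\delta}$ and $m^{1/2-\delta}$ unless P=NP. It treats the three strategies alike, because its instances have optimal solutions with a single price. Hence it does not show whether the freedom to choose prices is itself an obstacle to approximation.

This question is best asked where location alone is easy. The classical example is a line [3, 12]. Pricing alone also benefits from a linear order. Without opening costs, Günlük [9] gave a dynamic programming algorithm under a Monge-type assumption. Chawla, Rezvan, Teng, and Tzamos [6] proved strong NP-hardness and gave a PTAS for the case in which all customers rank the products alike. Even for arbitrary data, pricing without opening costs has a logarithmic approximation [10]. One might therefore expect the guarantee of [13] to improve greatly on a line.

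We show that for mill pricing it does not. The ratio $n^{1-\delta}$ remains NP-hard to achieve for one fixed tariff arbitrarily close to the linear one, although the other two strategies are polynomially solvable on the same instances. In terms of $m$, the argument of [13] gives the ratio $m$, and we know of no better earlier guarantee for mill pricing with opening costs. We improve it and prove lower bounds with the same exponents. On a line, the optimal exponent rises from $1/3$ to $1/2$ as the numbers in the input get longer.

Section 1 states the problems, Section 2 contains the lower bounds, and Section 3 gives the matching algorithms.

## 1. STATEMENTS OF THE PROBLEMS

The producer opens facilities and announces prices. Each customer then finds an open facility minimizing price plus transportation cost, and buys one unit there if his budget suffices. As in [13], ties are resolved in favor of the producer. We use the following notation:

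- $I=\{1,\dots,n\}$ and $J=\{1,\dots,m\}$ are the locations and the customers;
- $f_i$, $b_j$, and $c_{ij}$ are the opening costs, budgets, and transportation costs, all nonnegative rationals;
- $v_{ij}=b_j-c_{ij}$ is the *reservation price* of customer $j$ at location $i$;
- $S(i,p)=\{j: v_{ij}\ge p\}$ is the set of customers who can afford the price $p$ at $i$.

The *location and mill pricing problem* (LMP) is

$$\sum_{i\in I}\sum_{j\in J}p_ix_{ij}-\sum_{i\in I}f_iy_i\to\max_{p,x,y},\qquad p_i\ge0,\quad y_i\in\{0,1\},$$

where $x$ is optimal in the customers' problem

$$\sum_{i\in I}\sum_{j\in J}(v_{ij}-p_i)x_{ij}\to\max_x,\qquad \sum_{i\in I}x_{ij}\le1,\quad x_{ij}\le y_i,\quad x_{ij}\in\{0,1\}.$$

Replacing $p_i$ by a common price $p$ gives the uniform pricing problem (LUP). Replacing it by $p_{ij}$ gives the discriminatory pricing problem (LDP).

Write OPT for the optimal profit in LMP. An algorithm has *ratio* $\rho$ if it always earns at least $\mathrm{OPT}/\rho$. The *profit of a facility* is its revenue minus its opening cost.

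An *offer* is a pair $(i,p)$ such that $p=v_{ij}>0$ for some $j$. Let $\sigma$ be the maximum of zero and the numbers $p|S(i,p)|-f_i$ over all offers. This is the best profit with at most one open facility. If $p>0$ and $S(i,p)\ne\varnothing$, then $p$ can be raised to the price of an offer without changing $S(i,p)$. Therefore

$$p|S(i,p)|-f_i\le\sigma\quad(i\in I,\ p>0),\qquad \sigma\le\mathrm{OPT}\le\min\{n,m\}\,\sigma. \tag{1}$$

A *tariff* is a nondecreasing function $\tau$ on $[0,\infty)$ with $\tau(0)=0$. In an instance *on a line* we are also given coordinates $a_1<\dots<a_n$ of the locations and $z_j$ of the customers, and $c_{ij}=\tau(|a_i-z_j|)$ for some tariff $\tau$. Every such instance satisfies

$$v_{kj}\ge\min\{v_{ij},v_{lj}\}\qquad(i\le k\le l,\ j\in J). \tag{2}$$

For $0<\varepsilon<1$, call a continuous piecewise linear tariff *$\varepsilon$-regular* if the rate $\tau(d)/d$ is nonincreasing and lies in $[1-\varepsilon,1]$. Such a tariff is subadditive, since for $d,d'>0$

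$$\tau(d+d')=d\,\frac{\tau(d+d')}{d+d'}+d'\,\frac{\tau(d+d')}{d+d'}\le\tau(d)+\tau(d').$$

Thus the resulting costs obey the triangle inequality on the whole line.

Finally, an instance is *$\gamma$-bounded* if all $f_i$, $b_j$, and $c_{ij}$ are integers not exceeding $m^2 2^{m^\gamma}$. For $\gamma=0$ this bound is $2m^2$.

## 2. COMPUTATIONAL COMPLEXITY

We first record what the classical dynamic programming method [3, 12] gives for two of the strategies.

**Lemma 1.** *On a line, LDP and LUP are polynomially solvable for every tariff.*

*Proof.* In LDP the best payment obtainable from a customer is the positive part of his reservation price at the nearest open facility. In LUP it suffices to try each positive $v_{ij}$ as the common price, and a customer pays it exactly when he can afford the nearest open facility. In both cases the profit is a sum of terms determined by pairs of consecutive open facilities, together with two end terms. Maximizing this sum is a longest path problem in an acyclic graph. □

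We use two known facts about the maximum independent set problem (MIS) on graphs with $n$ vertices. It is Poly-APX-complete under AP-reducibility [1, 7]. Unless P=NP, it has no polynomial algorithm with ratio $n^{1-\delta}$ for any fixed $\delta>0$ [15]. Denote its optimum by $\alpha(G)$.

In the reduction of [13] (see also [8]), edges become customers, and a facility is profitable only if it keeps all its customers. We retain this idea. On a line, however, (2) forces the customer of an edge to value every location between its ends. The next lemma gives conditions under which those locations cannot profit by attracting him.

**Lemma 2.** *Let $G=(I,E)$ be a graph, and let $N\ge n$ and $P_1,\dots,P_n$ be positive integers. Consider an instance with $f_i=NP_i-1$, with $N-\deg i$ local customers for each $i\in I$, and with one customer for each $e\in E$. Suppose that*

*(a) a local customer of $i$ has reservation price $P_i$ at $i$ and nonpositive reservation prices elsewhere;*

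*(b) the $v_{ke}$ are integers, with $v_{ke}=P_k$ for $k\in e$ and $v_{ke}<P_k$ for $k\notin e$;*

*(c) if $k\notin e$ and $v_{ke}>0$, then $v_{ke}\,|S(k,v_{ke})|<NP_k$.*

*Then $\mathrm{OPT}=\alpha(G)$. In every solution of profit $F$, the facilities with positive profit form an independent set of size at least $F$.*

*Proof.* Call the local customers of $k$ and the edges incident to $k$ its *own* customers. There are $N$ of them. Open an independent set at the prices $P_k$. By (a) and (b), each open facility serves exactly its own customers and earns 1. Hence $\mathrm{OPT}\ge\alpha(G)$.

Now take any solution and a facility $k$ with positive profit at a price $p$. Then $p>0$ and $S(k,p)\neq\varnothing$. Put $p'=\min\{v_{kj}:j\in S(k,p)\}$. If $p'<P_k$, then $p'=v_{ke}$ for an edge $e\not\ni k$. By (c) and integrality, the revenue of $k$ is then at most $p'|S(k,p')|\le f_k$, a contradiction.

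Consequently $p\le P_k$, and only the own customers of $k$ can afford it. Its profit is therefore at most 1. It serves all its own customers, since $(N-1)P_k\le f_k$. Adjacent facilities share an own customer, so they cannot both have positive profit. Thus the profitable facilities form an independent set, and there are at least $F$ of them. □

A polynomial construction of such instances is an AP-reduction from MIS that does not increase the ratio. If no facility is profitable, we return any one vertex.

To obtain the required reservation prices, we alter the linear tariff on intervals that are short compared with their distance from zero.

**Lemma 3.** *Let $q\ge2$. For $\nu$ in a finite or infinite sequence $1,2,\dots$, let $\varphi_\nu$ be a continuous piecewise linear function on $[0,X_\nu]$ with slopes in $[0,1-1/q]$. Suppose that $X_\nu$ and $R_\nu$ are positive integers with*

$$R_\nu+X_\nu\le R_{\nu+1},\qquad \sum_\nu X_\nu/R_\nu\le1/q.$$

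*Then there is a $(1/q)$-regular tariff $\tau$ under which a customer at $R_\nu+X_\nu$ with budget $\beta_\nu=\tau(R_\nu)+\varphi_\nu(X_\nu)$ has reservation price $\varphi_\nu(a)$ at every $a\in[0,X_\nu]$. We have $\tau(d)=d$ for $d\le R_1$, and each slope of $\tau$ is a slope of some $\varphi_\nu$ or lies in $[1-1/q,1]$.*

*Proof.* Define a continuous function from left to right, starting with $\tau(d)=d$ on $[0,R_1]$. On the *window* $[R_\nu,R_\nu+X_\nu]$ put

$$\tau(R_\nu+X_\nu-a)=\beta_\nu-\varphi_\nu(a),\qquad 0\le a\le X_\nu. \tag{3}$$

Between windows, and after the last one if it exists, keep $\tau(d)/d$ constant. The function $\tau$ is nondecreasing, and (3) gives the required reservation prices.

Within window $\nu$,

$$\frac{\tau(d)}d\ge\frac{\tau(R_\nu)}{R_\nu+X_\nu}\ge\frac{\tau(R_\nu)}{R_\nu}\Bigl(1-\frac{X_\nu}{R_\nu}\Bigr).$$

Hence $\tau(d)/d\ge\prod_\nu(1-X_\nu/R_\nu)\ge1-1/q$ everywhere. Inside a window the slope is at most $1-1/q\le\tau(d)/d$, so the rate $\tau(d)/d$ does not increase there. Outside the windows the rate is constant and equals the slope. □

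**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a fixed $\varepsilon$-regular tariff, with all slopes in $[1-\varepsilon,1]$, for which LMP on a line is Poly-APX-complete under AP-reducibility. Unless P=NP, this problem has no polynomial algorithm with ratio $n^{1-\delta}$ for any $\delta>0$.*

*Proof.* Membership in Poly-APX follows from (1). Put

$$q=\lceil3/\varepsilon\rceil,\qquad a_i=q^i,\qquad P_i=(1-2/q)\,a_i.$$

List all pairs $(n,e)$, where $n\ge2$ and $e$ is a two-element subset of $\{1,\dots,n\}$, in lexicographic order. The number $\nu$ of the pair $(n,e)$ is at most $n^3$. Define

$$X_\nu=q^n,\qquad R_\nu=2q\nu^2X_\nu,\qquad \varphi_\nu(a)=\Bigl(1-\frac2q\Bigr)a-\frac1q\min_{i\in e}|a-a_i|.$$

The slopes of $\varphi_\nu$ are $1-3/q$ and $1-1/q$. The sequence $X_\nu$ is nondecreasing and $\sum\nu^{-2}<2$, so Lemma 3 applies. It gives an $\varepsilon$-regular tariff $\tau$ with slopes in $[1-\varepsilon,1]$ that depends only on $\varepsilon$.

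Given a graph $G=(I,E)$ with $n\ge2$ vertices, put $N=qn^2$ and $f_i=NP_i-1$. Place location $i$ and its $N-\deg i$ local customers at $a_i$, and give these customers the budget $P_i$. For $e\in E$, take the customer supplied by Lemma 3 for the pair $(n,e)$. His budget is positive because $\varphi_\nu(X_\nu)\ge0$.

This construction is polynomial. It involves at most $n^3$ windows, whose endpoints have $O(n)$ bits. By (3), the rates $\rho_\nu=\tau(R_\nu)/R_\nu$ satisfy

$$\rho_1=1,\qquad \rho_{\nu+1}=\frac{\rho_\nu R_\nu+\varphi_\nu(X_\nu)-\varphi_\nu(0)}{R_\nu+X_\nu},$$

so each window adds $O(n)$ bits to their length.

It remains to check the conditions of Lemma 2. For $k\ne i$ we have $|a_i-a_k|\ge(1-1/q)a_i$. Therefore $\tau(|a_i-a_k|)\ge(1-1/q)^2a_i>P_i$, which gives (a).

The numbers $v_{ke}=\varphi_\nu(a_k)$ are integers and equal $P_k$ for $k\in e$. For $k\notin e$, both ends of $e$ are at distance at least $(1-1/q)a_k>P_k$ from $a_k$. Hence $v_{ke}<(1-1/q)P_k$, which gives (b).

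At most $N+n^2=(1+1/q)N$ customers have a positive reservation price at $k$. Since $(1-1/q)(1+1/q)<1$, condition (c) follows. Both assertions now follow from Lemma 2 and the quoted facts about MIS. □

Unless P=NP, we cannot take $\varepsilon=0$ in Theorem 1, as the following proposition shows. Its proof uses the familiar device of discounting higher prices more (see [5]). The discounts here are additive, because the profit may be a tiny fraction of the revenue.

**Proposition 1.** *LMP on a line with the tariff $\tau(d)=d$ has an FPTAS.*

*Proof.* By (1), we may assume $\sigma>0$. Fix a rational accuracy $\eta\in(0,1)$ and put $\Delta=\eta\sigma/(mn)$. Closing a facility with nonpositive profit does not decrease the total profit, so some optimal solution has only profitable facilities. If facility $i$ serves $t$ customers in it, then $f_i/t<p_i\le(f_i+\sigma)/t$ by (1).

Close the facilities with $p_i<n\Delta$ and order the others by nondecreasing price. Lower the $r$th price to a multiple of $\Delta$, using a discount in $[(r-1)\Delta,r\Delta)$. A customer of a remaining facility can still afford it and now strictly prefers it to all earlier ones. His payment thus falls by at most $n\Delta$. A customer of a closed facility paid less than $n\Delta$. The total loss is at most $mn\Delta\le\eta\,\mathrm{OPT}$.

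It therefore suffices to optimize with $p_i$ restricted to the nonnegative multiples of $\Delta$ in

$$\bigcup_{t=1}^m\bigl[f_i/t-n\Delta,\ (f_i+\sigma)/t\bigr].$$

There are $O(m^2n/\eta)$ such values for each $i$.

An open facility $k$ with $p_k>p_i+|a_i-a_k|$ for another open $i$ serves nobody and can be closed. Hence we may require $|p_i-p_k|\le|a_i-a_k|$ for consecutive open facilities. Under this requirement and the tie rule, a buying customer uses the closest open facility on his left or on his right. As in Lemma 1, we obtain a longest path problem, whose vertices are now pairs of a location and an admissible price. □

Theorem 1 uses exponentially large numbers. The next construction trades the size of the numbers against the number of customers. Its tariff depends on the instance and may have flat pieces. Geometrically growing prices occur in earlier reductions from MIS to pricing problems [4]; here their growth rate controls the tradeoff.

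**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and a rational $\gamma\in[0,1/2]$. On $\gamma$-bounded instances on a line with $\varepsilon$-regular tariffs, LMP is Poly-APX-complete under AP-reducibility. Unless P=NP, for no $\delta>0$ does it have a polynomial algorithm with ratio $n^{1-\delta}$ or with ratio $m^{(1+\gamma)/3-\delta}$.*

*Proof.* Put $q=\lceil1/\varepsilon\rceil\ge2$. Let $G=(I,E)$ have $n\ge2(q+1)$ vertices and $M\ge1$ edges; for other graphs MIS is solved directly. Put

$$\theta=\frac{1-2\gamma}{1+\gamma},\qquad h=\lceil n^\theta\rceil\le n,\qquad N=2hn.$$

For $i=uh+r$ with $0\le r<h$, define $P_i=2^u(h+r)$. Then

$$\frac{P_{i+1}}{P_i}=1+\frac1{h+r}>1+\frac1{2h},\qquad P_n\le2h\,2^{n/h}. \tag{4}$$

Put $a_i=2iP_n$ for $0\le i\le n$, and $X=a_n$. For the $\nu$th edge $e$, let $\varphi_\nu$ interpolate linearly the values

$$\varphi_\nu(a_k)=\max\bigl(\{0\}\cup\{P_i:\ i\in e,\ i\le k\}\bigr),\qquad 0\le k\le n.$$

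Its slopes lie in $[0,1/2]$. Apply Lemma 3 with $X_\nu=X$ and $R_\nu=(qM+\nu-1)X$ to obtain the tariff and the edge customers. Define the opening costs and the local customers as in Theorem 1, using the present $N$, $P_i$, and $a_i$.

Condition (a) holds because $\tau(d)=d$ on $[0,X]$ and distinct locations are at least $2P_n$ apart. Condition (b) holds because the $P_i$ are increasing integers.

To check (c), let $k\notin e$ and $v_{ke}>0$. Then $v_{ke}=P_{k-t}$ for some $t\ge1$. Apart from the $N$ own customers of $k$, the set $S(k,P_{k-t})$ contains only edges with an end in $\{k-t,\dots,k-1\}$. By (4),

$$|S(k,P_{k-t})|\le N+tn=N\Bigl(1+\frac t{2h}\Bigr)\le N\Bigl(1+\frac1{2h}\Bigr)^t<\frac{NP_k}{P_{k-t}}.$$

Thus Lemma 2 applies.

We now estimate the size of the instance. It has $m=nN-M$ customers, so $hn^2\le m\le2hn^2$. Since $2+\theta=3/(1+\gamma)$,

$$n^{3/(1+\gamma)}\le m\le4n^{3/(1+\gamma)}. \tag{5}$$

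The windows are adjacent, so (3) makes all data integral. No number exceeds

$$(q+1)\frac{n^2}{2}X\le2(q+1)hn^3\,2^{n/h}\le m^2 2^{n/h}.$$

Moreover, $n/h\le n^{1-\theta}=n^{3\gamma/(1+\gamma)}\le m^\gamma$ by (5). Hence the instance is $\gamma$-bounded and is constructed in polynomial time.

Lemma 2 and (1) give completeness and the bound in terms of $n$. Finally, (5) implies $m^{(1+\gamma)/3-\delta}\le2n^{1-2\delta}\le n^{1-\delta}$ for large $n$, which gives the bound in terms of $m$. □

Taking $\gamma=0$ and using Lemma 1, we obtain a separation of the strategies with small numbers.

**Corollary 1.** *On the class of line instances with integer data at most $2m^2$ and costs obeying the triangle inequality, LDP and LUP are polynomially solvable, whereas LMP is strongly NP-hard and Poly-APX-complete.*

## 3. APPROXIMATION ALGORITHMS

We now show that the exponents in Theorem 2 are optimal.

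A *lot* is a triple $u=(i,p,T)$ in which $(i,p)$ is an offer, $T\subseteq S(i,p)$, and the *weight* $w_u=p|T|-f_i$ is positive. By (1), $w_u\le\sigma$. A *packing* is a family of lots with pairwise disjoint customer sets. For a list $A$ of offers, possibly with repetitions, put

$$\Phi(A)=\sum_{j\in J}\min\{p:\ (i,p)\in A,\ j\in S(i,p)\}-\sum_{(i,p)\in A}f_i,$$

where an empty minimum is zero. The first sum is the revenue in the min-buying model (see [4]).

**Lemma 4.** *There is a packing of weight at least OPT. From any list $A$ of offers we can construct in polynomial time a solution of profit at least $\Phi(A)$.*

*Proof.* For each profitable facility $i$ of an optimal solution, take the set $T$ of its customers and the price $\min_{j\in T}v_{ij}$, which is at least its actual price. These lots form the required packing.

For the second assertion, open each location occurring in $A$ at its least listed price. A customer who can afford an offer of $A$ makes a purchase, and he makes it at an offer of $A$ that he can afford. The opening costs are at most those charged in $\Phi(A)$. □

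For set packing on $m$ elements a ratio of order $\sqrt m$ is classical [11]. A packing need not respect the customers' choices, however, because a cheap facility may draw customers from an expensive one. We avoid this difficulty by examining the offers in order of price.

**Theorem 3.** *For an arbitrary cost matrix, LMP has a polynomial algorithm with ratio $\sqrt{2m}$.*

*Proof.* Given $\lambda>0$, start with $U=\varnothing$ and scan the offers by nondecreasing price. Accept $(i,p)$ if

$$(p-\lambda)\,|S(i,p)\setminus U|\ge f_i,$$

and in that case add $S(i,p)$ to $U$. The first accepted offer that a customer can afford is also the cheapest such offer. Summing the acceptance inequalities therefore gives $\Phi(A)\ge\lambda|U|$ for the final list $A$ and set $U$.

Run this procedure for all positive $\lambda=p-f_i/t$, where $(i,p)$ is an offer and $t\in\{1,\dots,m\}$, and apply Lemma 4. Let $F$ be the largest of the resulting profits and $\sigma$. The algorithm returns a solution of profit $F$.

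Consider a lot $(i,p,T)$ whose *density* $p-f_i/|T|$ is at least $\lambda$. Then $p\ge\lambda$ and $(p-\lambda)|T|\ge f_i$. If $T$ is disjoint from $U$ when $(i,p)$ is scanned, this offer is accepted. So $T$ always meets the final set $U$.

Order the lots of the packing from Lemma 4 by density, $\lambda_1\ge\lambda_2\ge\cdots$, and let $t_r$ be the number of customers in the $r$th lot. The run with $\lambda=\lambda_r$ ends with $|U|\ge r$, whence $F\ge r\lambda_r$. Since also $F\ge\sigma$, the weight $\lambda_rt_r$ is at most $F\min\{1,t_r/r\}$.

For every $s>0$,

$$\min\{1,t_r/r\}\le\max\{0,1-r/s\}+t_r/s.$$

Indeed, for $r\le s$ the right side is a convex combination of $1$ and $t_r/r$, and for $r>s$ it is at least $t_r/r$. Summing over $r$ and using $\sum t_r\le m$, we get $\mathrm{OPT}\le(s/2+m/s)F$. It remains to take $s=\sqrt{2m}$. □

The improvement on a line comes from (2): few customers can be shared by lots on opposite sides of a given point. For an integer $D\ge1$, call an offer $(i,p)$ *$D$-small* if $f_i\le Dp$ and $\sigma\le Dp$. The last step of the next proof is the fractional local ratio method of Bar-Yehuda, Halldórsson, Naor, Shachnai, and Shapira [2].

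**Lemma 5.** *Assume (2). Let $\Omega$ be a set of $D$-small offers whose prices are covered by $\kappa\ge1$ ranges of the form $[P,2P]$. Among packings that use offers from $\Omega$, we can find in polynomial time one whose weight is within a factor $K=7\sqrt{\kappa D}$ of the maximum.*

*Proof.* **Step 1: a fractional packing.** Solve the linear program

$$\sum_{o=(i,p)\in\Omega}\Bigl(p\sum_{j\in S(i,p)}\xi_{oj}-f_i\zeta_o\Bigr)\to\max,\qquad 0\le\xi_{oj}\le\zeta_o,\qquad \sum_o\xi_{oj}\le1\quad(j\in J),$$

where $\xi_{oj}$ is present only for $j\in S(i,p)$. Every packing gives a feasible point whose value is its weight. In an optimal solution we may take $\zeta_o=\max_j\xi_{oj}$.

For each $o=(i,p)$, the set $\{j:\xi_{oj}\ge t\}$ takes at most $m$ values $T$ as $t$ runs over $(0,\zeta_o]$. Give the triple $u=(i,p,T)$ a *mass* $\mu_u$ equal to the length of the corresponding interval of $t$. Then $\sum\mu_uw_u$ equals the optimum of the program. Discard the triples of nonpositive weight. We obtain polynomially many lots such that $\sum\mu_uw_u$ is at least the maximum weight of a packing, and the lots containing any one customer have total mass at most 1. In particular, $0<\mu_u\le1$.

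**Step 2: few intersections.** Write $u\sim u'$ if the two lots share a customer; this includes $u=u'$. We claim that every subfamily $W$, of total mass $\mu(W)$, satisfies

$$\sum_{u\in W}\ \sum_{u'\in W:\,u'\sim u}\mu_u\mu_{u'}\le K\mu(W). \tag{6}$$

Order $W$ by location, breaking ties arbitrarily. Put $g=\sqrt{8\kappa D}$ and cut the sequence into groups, ending a group as soon as its mass reaches $g$. There are at most $\mu(W)/g$ cuts, and every group has mass at most $g+1$. So pairs within a group contribute at most $(g+1)\mu(W)$ to (6).

For each cut, each of its two sides, and each range $[P,2P]$, take the lot on that side that is nearest to the cut among those with price in the range, if there is one. Let its offer be $(k,p^*)$, and *mark* the customers of $S(k,P)$. By (1),

$$|S(k,P)|\le\frac{f_k+\sigma}{P}\le\frac{2Dp^*}{P}\le4D.$$

Thus at most $8\kappa D\mu(W)/g$ customers are marked in all.

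Suppose that lots $u=(i,p,T)$ and $u'=(i',p',T')$ from different groups share a customer $j$, and that $p\le p'$. Choose a range $[P,2P]$ containing $p$ and a cut separating the two lots. The lot selected for this range on the side of $u$ lies between $u$ and $u'$, or is $u$ itself. By (2), its location $k$ satisfies $v_{kj}\ge\min\{p,p'\}\ge P$. Hence $j$ is marked.

The ordered pairs sharing any one customer contribute at most 1 to (6). Therefore the left side of (6) is at most

$$(g+1+8\kappa D/g)\,\mu(W)=(1+2\sqrt{8\kappa D})\,\mu(W)\le K\mu(W).$$

**Step 3: rounding.** We show by induction on $|W|$ that, for arbitrary weights $w$ on a subfamily $W$, one can find a packing in $W$ of weight at least $K^{-1}\sum_{u\in W}\mu_uw_u$.

Delete the lots of nonpositive weight; this does not decrease the sum. If none remain, return the empty packing. Otherwise, by (6), some $u$ has a neighborhood $\Gamma=\{u'\in W:u'\sim u\}$ of mass at most $K$. Subtract $w_u$ from every weight in $\Gamma$, obtaining weights $w'$ with $w'_u=0$. Apply the induction hypothesis to $W\setminus\{u\}$ and $w'$, and add $u$ to the result if it remains a packing.

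The final packing $\Pi$ meets $\Gamma$, so

$$w(\Pi)\ge w'(\Pi)+w_u\ge\frac1K\sum_{u'\in W}\mu_{u'}w'_{u'}+\frac{\mu(\Gamma)}K\,w_u=\frac1K\sum_{u'\in W}\mu_{u'}w_{u'}.$$

This recursion takes polynomial time. Applied to the lots of Step 1, it gives the required packing. □

**Theorem 4.** *Suppose that the data are integers, the budgets do not exceed $2^B$ for an integer $B\ge1$, and (2) holds, as it does on a line with any tariff. Then LMP has a deterministic polynomial algorithm with ratio*

$$O\bigl(m^{1/3}(B+\log^2m)^{1/3}\bigr).$$

*Proof.* Assume $\sigma>0$. Put $\ell=1+\lfloor\log_{3/2}m\rfloor$ and $H=B+\ell^2$. If $H>m^2$, then (1) already gives the result. Otherwise put

$$D=\lceil(m^2/H)^{1/3}\rceil,\qquad\text{so that}\qquad D\le\min\{m,\ 2(m^2/H)^{1/3}\}.$$

Consider the packing from Lemma 4. A lot with $f_i>Dp$ has more than $D$ customers, so such lots have total weight at most $m\sigma/D$. The lots with $p<\sigma/D$ also have total weight at most $m\sigma/D$. All other lots use $D$-small offers.

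Partition the $D$-small offers into classes. The class $\Omega_0$ consists of those with $p>\sigma$. For $1\le r\le\ell$, the class $\Omega_r$ consists of those with

$$(2/3)^r\sigma<p\le(2/3)^{r-1}\sigma.$$

Every $D$-small offer is included, since its price is at least $\sigma/m>(2/3)^\ell\sigma$. Apply Lemma 5 to each class, with $\kappa=B$ for $\Omega_0$ and $\kappa=1$ for the others. We convert each resulting packing $\Pi_r$ into a solution of LMP.

Every lot $u=(i,p,T)$ of $\Pi_0$ has $T=S(i,p)$. Otherwise (1) would give $\sigma\ge w_u+p>\sigma$. Hence no customer can afford two offers of $\Pi_0$, and the value of $\Phi$ on these offers is $w(\Pi_0)$.

For $r\ge1$, the prices in $\Pi_r$ lie in an interval $[P,3P/2]$. Retain the offer of each lot independently with probability $1/2$. Consider a customer $j\in T$ of a lot $(i,p,T)\in\Pi_r$. If he can afford the offer of no other lot of $\Pi_r$, his expected contribution to $\Phi$ is $p/2$. Otherwise it is at least $(3/4)P\ge p/2$. The expected opening costs are half of the original ones. Thus the expectation of $\Phi$ is at least $w(\Pi_r)/2$.

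Conditional expectations of $\Phi$ are computable in polynomial time: for each customer, sort the offers he can afford by price and find the probability that each is the first one retained. Fixing the random choices one at a time therefore yields a list with $\Phi\ge w(\Pi_r)/2$.

Apply Lemma 4 to these $\ell+1$ lists. Return the best of the resulting solutions and the solution of profit $\sigma$. Its profit $F$ satisfies

$$\mathrm{OPT}\le\Bigl(\frac{2m}D+7\sqrt{BD}+14\ell\sqrt D\Bigr)F\le\Bigl(\frac{2m}D+21\sqrt{HD}\Bigr)F\le32\,(mH)^{1/3}F.$$

This proves the theorem. □

Define the *approximation exponent* of a class of instances as the infimum of all $c$ for which LMP on that class has a polynomial algorithm with ratio $O(m^c)$. For $\gamma$-bounded instances we may take $B=\lceil m^\gamma+2\log_2m\rceil$. Theorems 2–4 then give the following.

**Corollary 2.** *Assume P≠NP. For every rational $\gamma\in[0,1/2]$, the approximation exponent of $\gamma$-bounded instances on a line is $(1+\gamma)/3$. For all instances on a line it is $1/2$. These values do not change if the tariffs are required to be $\varepsilon$-regular for a fixed $\varepsilon\in(0,1)$. For arbitrary cost matrices the exponent is also $1/2$.*

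## CONCLUSION

The three pricing strategies occupy the same place in the approximation hierarchy in general, but on a line they separate unless P=NP. Uniform and discriminatory pricing become polynomially solvable. Mill pricing has an FPTAS for the linear tariff, yet it is Poly-APX-complete for a tariff whose slopes are arbitrarily close to 1. In terms of the number of customers, and assuming P≠NP, the line lowers the approximation exponent from $1/2$ to $1/3$ for integer data at most $2m^2$. This advantage disappears once the numbers have about $\sqrt m$ bits.

Two questions remain open. The first is to describe the fixed tariffs that admit an approximation scheme. The second is to find the approximation exponent when all slopes are close to 1, which excludes the flat pieces used in Theorem 2.
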